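\documentclass[11pt,leqno]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\numberwithin{equation}{section}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{defin}{Definition}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Law}{\mathcal{L}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\mm}{\mathbf{m}}
\newcommand{\nn}{\mathbf{n}}
\newcommand{\MM}{\mathbf{M}}
\newcommand{\NN}{\mathbf{N}}
\newcommand{\YY}{\mathbf{Y}}
\newcommand{\one}{\mathbf{1}}

\title{\bf An urn proof of the predictive formula for
Fleming--Viot-driven dependent Dirichlet processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider data sampled at several times from a dependent Dirichlet process
with Fleming--Viot dynamics. Ascolani, Lijoi and Ruggiero showed that future
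observations follow a finite mixture of P\'olya urns, each loaded with a subset
of the past data. Their proof rests on a filtering theorem obtained from
Wright--Fisher projections, reversibility and duality. We prove both results,
with their explicit weights, from the conjugacy of the Dirichlet process and
one elementary property of the P\'olya urn. The random subset turns out to be
the set of past observations that are drawn at least once in the latent sample
which defines the transition. Reading the urn backwards shows that this set
evolves as a death process. The baseline distribution is arbitrary.
\end{abstract}

\section{Introduction and summary of results}

Much of Bayesian nonparametrics builds on the Dirichlet process \citep{F73},
that is, on the model
\begin{equation}\label{DP}
Z_l\mid X\overset{\text{iid}}{\sim}X,\qquad X\sim\Pi_\beta ,
\end{equation}
where $\Pi_\beta$ is the law of a Dirichlet process whose parameter $\beta$ is
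a finite nonzero measure on a Polish space $\Y$. Prediction in \eqref{DP} is
easy, since the observations can be generated by a P\'olya urn \citep{BM73}.
For data that arrive over time, exchangeability is often too much to ask, and
one lets $X$ vary with time while keeping Dirichlet marginals. This gives a
dependent Dirichlet process in the sense of \citet{ME99}.

Our subject is the case in which $X$ moves as a Fleming--Viot (FV) process
\citep{EG93,WHN07}. The main result of \citet[Proposition~2 in the arXiv
version]{ALR21} is that, given samples from finitely many earlier times, new
observations follow an explicit finite mixture of P\'olya urns. The difficulty
lies in a theorem which they quote from \citet{PRS16}: the FV transition,
although it is an infinite mixture, sends a posterior Dirichlet process to a
finite mixture of Dirichlet processes.

The proof of that theorem, also given in \citet{PRS14}, has several stages. The
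FV process is projected on a finite partition and identified with a
Wright--Fisher diffusion. The generator of this diffusion is evaluated on
normalised monomials, and the resulting identity is lifted to a duality with a
multidimensional death process, as in \citet{PR14}. Reversibility turns the
duality into a statement about posterior laws. Finally, the mixtures found on
different partitions are shown to be consistent. The case of two types had been
computed directly by \citet{CG09}, and later work on smoothing and prediction
has continued to rely on duality \citep{ALR23,MAGR26}.

In this paper we replace all these stages by one observation. Put the past data
in a P\'olya urn as separate balls, make some draws, and let $S$ be the set of
these balls that were drawn. \emph{Given $S$, if one draw of each ball in $S$
is set aside, the remaining counts are those of an urn loaded with $S$ only.}
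This identifies the mixture components at once, and gives their weights after
one telescoping product. Of the FV process we use only the formula that defines
its transition.

The closest earlier argument is that of \citet{WHN07}, who studied the same urn
in order to check the Chapman--Kolmogorov equations. Their Theorem~3.1 finds
the law of $|S|$ by summing the count probabilities \eqref{counts} below with
the help of Stirling numbers, and they relate this law to the death process.
\citet[Theorem~2.1]{FFJ19} give an identity in law equivalent to the statement
that $|R_t|$ in Proposition~\ref{prop:urn} has the death process distribution
at each fixed time. Other urn descriptions of the transition appear in
\citet{GS10} and \citet{GRSZ21}. Thus the urn and the law of $|S|$ are known,
as is the final formula. Our contribution is to condition on $S$ and to run the
urn backwards, after which no combinatorial sum has to be evaluated.

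Section~\ref{sec:model} presents the model and the urn description of its
transition. Section~\ref{sec:results} states the predictive formula, and
Section~\ref{sec:illustration} works through the case of one past observation.
The proofs are in the Appendix.

\section{Fleming--Viot dependent Dirichlet processes}\label{sec:model}

We take from \citet{F73} that in \eqref{DP} one has
$\E[X(A)]=\beta(A)/\beta(\Y)$ and
\begin{equation}\label{conj}
X\mid Z_1,\dots,Z_r\sim\Pi_{\beta+\sum_{l\le r}\delta_{Z_l}} .
\end{equation}
Hence $(Z_l)$ is a \emph{P\'olya sequence with parameter $\beta$}, meaning that
\begin{equation}\label{polya}
Z_{r+1}\mid Z_1,\dots,Z_r\sim
\frac{\beta+\sum_{l\le r}\delta_{Z_l}}{\beta(\Y)+r},\qquad r\ge0 .
\end{equation}
Since the posterior averages to the prior, such a sequence satisfies
\begin{equation}\label{average}
\E\big[\Pi_{\beta+\sum_{l\le r}\delta_{Z_l}}\big]=\Pi_\beta ,\qquad r\ge0 .
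\end{equation}

Let $\alpha=\theta P_0$, where $\theta>0$ and $P_0$ is any probability measure
on $\Y$. Let $(D_t)$ be the death process which jumps from $r$ to $r-1$ at rate
\[
\lambda_r=r(\theta+r-1)/2
\]
and starts from infinity. As $\sum_{r\ge1}\lambda_r^{-1}<\infty$, it is finite
for $t>0$, and $D_t\uparrow\infty$ as $t\downarrow0$. We write $p_{m,n}(t)$ for
its transition probabilities between finite states, whose closed form is given
in Lemma~\ref{lem:death}. The FV transition function \citep{EG93} is
\begin{equation}\label{transition}
Q_t(x,\cdot)=\sum_{r\ge0}\PP(D_t=r)\int_{\Y^r}
\Pi_{\alpha+\sum_{l\le r}\delta_{z_l}}(\cdot)\,x(\dd z_1)\cdots x(\dd z_r),
\qquad t>0 .
\end{equation}
The following definition is that of \citet{ALR21}.

\begin{defin}
We write $(X_t)\sim\text{FV-DDP}(\alpha)$ for a Markov process with initial
law $\Pi_\alpha$ and transition function \eqref{transition}.
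\end{defin}

We need to know how $Q_t$ acts on a posterior Dirichlet process. Fix
$y_1,\dots,y_m\in\Y$, with ties allowed, and for
$S\subseteq[m]=\{1,\dots,m\}$ put
\[
\alpha_S=\alpha+\sum_{i\in S}\delta_{y_i}.
\]
When $x\sim\Pi_{\alpha_{[m]}}$, the latent sample in \eqref{transition} is a
P\'olya sequence with parameter $\alpha_{[m]}$. We build such sequences in a
way that records where each draw comes from.

By the \emph{$S$-urn} we mean a P\'olya sequence of \emph{labels}
$I_1,I_2,\ldots\in\{0\}\cup S$ with parameter
$\theta\delta_0+\sum_{i\in S}\delta_i$. Take an independent P\'olya sequence
$(V_h)$ with parameter $\alpha$, and give the $l$th draw the \emph{value}
$Z_l=y_i$ if $I_l=i\ge1$, and $Z_l=V_h$ if $I_l$ is the $h$th zero. Given the
first $r$ labels and values, with label $i$ occurring $c_i$ times, $Z_{r+1}$
has law
\[
\frac{\theta+c_0}{\theta+|S|+r}\cdot
\frac{\alpha+\sum_{h\le c_0}\delta_{V_h}}{\theta+c_0}
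+\sum_{i\in S}\frac{1+c_i}{\theta+|S|+r}\,\delta_{y_i}
=\frac{\alpha_S+\sum_{l\le r}\delta_{Z_l}}{\theta+|S|+r}.
\]
So the values of the $S$-urn form a P\'olya sequence with parameter $\alpha_S$.

\begin{prop}\label{prop:urn}
Run the $[m]$-urn, with values $(Z_l)$, independently of $(D_t)$. Let
$S_r=\{I_1,\dots,I_r\}\setminus\{0\}$ be the set of nonzero labels seen in the
first $r$ draws.
\begin{enumerate}
\item[(i)] For $S\subseteq[m]$ and $r\ge|S|$,
\[
\E\big[\Pi_{\alpha+\sum_{l\le r}\delta_{Z_l}}\,\big|\,S_r=S\big]=\Pi_{\alpha_S}.
\]
\item[(ii)] The process $R_t=S_{D_t}$, with $R_0=[m]$, is the Markov chain in
which each element of the current set $S$ is deleted at rate
$(\theta+|S|-1)/2$.
\end{enumerate}
Consequently, for $t>0$,
\begin{equation}\label{propagation}
\int\Pi_{\alpha_{[m]}}(\dd x)\,Q_t(x,\cdot)
=\sum_{S\subseteq[m]}\binom{m}{|S|}^{-1}p_{m,|S|}(t)\,\Pi_{\alpha_S}.
\end{equation}
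\end{prop}

Part (i) explains why the mixture is finite. However large the latent sample
is, repeated draws of a past observation average out, and all that matters is
whether it was drawn. Part (ii) gives the speed at which observations are
forgotten as the latent sample shrinks. Formula \eqref{propagation} is the
theorem of \citet{PRS16} mentioned in the Introduction, written in terms of
subsets.

We now add the data. They are collected at times $0=t_0<\dots<t_{p-1}=T$, in
finite samples of any sizes, and the aim is to predict at time $T+t$. Given the
whole process $(X_s)$ all observations are independent, with
\begin{equation}\label{model}
Y_s^i\mid (X_u)_{u\ge0}\sim X_s,\qquad (X_s)\sim\text{FV-DDP}(\alpha).
\end{equation}
Let $\YY_{0:T}$ denote the data up to time $T$ and $y_1^*,\dots,y_K^*$ their
distinct values. For $\nn\in\mathbb{Z}_+^K$ put $|\nn|=\sum_jn_j$ and
$\alpha_\nn=\alpha+\sum_jn_j\delta_{y_j^*}$. \citet{ALR21} start from the
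representation
\begin{equation}\label{filter}
\Law(X_T\mid\YY_{0:T})=\sum_{\mm\in\MM}w_\mm\Pi_{\alpha_\mm},
\qquad \MM\subset\mathbb{Z}_+^K\text{ finite},
\end{equation}
also due to \citet{PRS16}. We shall prove it along with the predictive formula.

\section{Predictive inference with FV-DDPs}\label{sec:results}

\subsection{Predictive distribution}

Let $L(\MM)$ be the set of $\nn\in\mathbb{Z}_+^K$ such that $\nn\le\mm$
coordinatewise for some $\mm\in\MM$, and define
\begin{equation}\label{weights}
p_{\mm,\nn}(t)=p_{|\mm|,|\nn|}(t)\,
\frac{\prod_{j=1}^K\binom{m_j}{n_j}}{\binom{|\mm|}{|\nn|}},
\qquad
p_t(\MM,\nn)=\sum_{\mm\in\MM,\ \mm\ge\nn}w_\mm\,p_{\mm,\nn}(t).
\end{equation}
Write $Y_{T+t}^{1:k}$ for the first $k$ observations at time $T+t$, and $F_k$
for the finite set of values that occur in $\YY_{0:T}$ or in $Y_{T+t}^{1:k}$.

\begin{prop}\label{prop:main}
Under \eqref{model}, the law of $X_T$ given $\YY_{0:T}$ has the form
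\eqref{filter}. For every $t>0$, $k\ge0$ and Borel set $A\subseteq\Y$, almost
surely,
\begin{equation}\label{predictive}
\begin{aligned}
&\PP\big(Y_{T+t}^{k+1}\in A\mid\YY_{0:T},Y_{T+t}^{1:k}\big)\\
&\qquad=\sum_{\nn\in L(\MM)}p_t^{(k)}(\MM,\nn)\,
\frac{\theta P_0(A)+\sum_{j=1}^Kn_j\delta_{y_j^*}(A)
+\sum_{l=1}^k\delta_{Y_{T+t}^l}(A)}{\theta+|\nn|+k}.
\end{aligned}
\end{equation}
The weights sum to one and are determined by $p_t^{(0)}=p_t$ and
\begin{equation}\label{update}
p_t^{(k+1)}(\MM,\nn)\propto p_t^{(k)}(\MM,\nn)\,g_{\nn,k}(Y_{T+t}^{k+1}),
\end{equation}
where
\begin{equation}\label{density}
g_{\nn,k}(y)=\frac{1}{\theta+|\nn|+k}\times
\begin{cases}
\alpha_\nn(\{y\})+\sum_{l=1}^k\delta_{Y_{T+t}^l}(\{y\}),& y\in F_k,\\[1mm]
\theta,& y\notin F_k .
\end{cases}
\end{equation}
\end{prop}

The cases $k=0$ and $k\ge1$ of \eqref{predictive} are the two formulae in
Proposition~2 of \citet{ALR21}. The three terms in the numerator correspond to
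a fresh draw from $P_0$, a copy of a past observation that has not been
forgotten, and a copy of a current observation.

\subsection{Updating the weights}

If $P_0$ is discrete, \eqref{density} is the mass that the $\nn$th urn in
\eqref{predictive} puts on $y$, up to a factor free of $\nn$. Then
\eqref{update} is exactly the rule in Section~3.1 of \citet{ALR21}. If $P_0$
has a Lebesgue density $p_0$, the term $\theta p_0(y)$ in their rule should be
counted only when $y$ is a new value, because $P_0$ gives no mass to $F_k$.
Formula \eqref{density} makes this explicit and also covers mixed $P_0$.

The same weights drive the filter. We show in the Appendix that
\begin{equation}\label{nextfilter}
\Law\big(X_{T+t}\mid\YY_{0:T},Y_{T+t}^{1:k}\big)
=\sum_{\nn\in L(\MM)}p_t^{(k)}(\MM,\nn)\,
\Pi_{\alpha_\nn+\sum_{l\le k}\delta_{Y_{T+t}^l}},
\end{equation}
which is the recursion that computes $\MM$ and $(w_\mm)$ from one collection
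time to the next.

\section{Illustration}\label{sec:illustration}

Suppose that a single value $y$ was observed at time $T=0$, so that $m=1$. Take
a latent sample of size $r=2$ in which label $1$ appears. It consists either of
one $0$ and one $1$, or of two $1$'s, with odds $\theta:1$. The conditional
expectation in Proposition~\ref{prop:urn}(i) is therefore
\[
\frac{\theta}{\theta+1}\int\Pi_{\alpha+\delta_y+\delta_v}\,P_0(\dd v)
+\frac{1}{\theta+1}\,\Pi_{\alpha+2\delta_y}.
\]
This is the prior $\Pi_{\alpha+\delta_y}$ updated by one draw from its own
predictive distribution, so it equals $\Pi_{\alpha+\delta_y}$ by
\eqref{average}. By part (ii), label $1$ is deleted at rate $\theta/2$. Hence
\[
\Law(X_t\mid y)=e^{-\theta t/2}\,\Pi_{\alpha+\delta_y}
+(1-e^{-\theta t/2})\,\Pi_\alpha .
\]
For nonatomic $P_0$, the first observation at time $t$ repeats $y$ with
probability $e^{-\theta t/2}/(\theta+1)$. If it does, \eqref{update} rules out
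the component $\Pi_\alpha$, and the second observation has law
$(\alpha+2\delta_y)/(\theta+2)$.

\section{Discussion}

We have derived the filter and the predictive distribution of an FV-DDP from
the urn that is already present in its transition function. The death process
that enters earlier proofs as a dual appears here as a function of that urn.
Pathwise constructions of the genealogy are also available from the particle
system of \citet{DK96}, but for prediction a single P\'olya sequence is enough.
Because we work with labels, ties in the data and atoms of $P_0$ play no role
in the propagation step.

The argument also shows where the FV rates matter.
Proposition~\ref{prop:urn}(i) does not involve them. If $\PP(D_t=r)$ in
\eqref{transition} is replaced by any probability vector $(d_r)$, then
\eqref{propagation} remains true with $\sum_rd_r\PP(|S_r|=n)$ in place of
$p_{m,n}(t)$. Compare \citet{JS26}, who find finite mixtures for time-changed
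Wright--Fisher priors. The rates $\lambda_r$ are used only to cancel the
denominator in \eqref{backward}, which is what makes $(R_t)$ a Markov chain.

\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\section*{Additional results}

For the $[m]$-urn let $C_r=(C_{r,0},\dots,C_{r,m})$ count the occurrences of
each label in the first $r$ draws. Let $\one_S$ be the vector with ones at the
coordinates in $S$ and zeros elsewhere, and put $a_{(r)}=a(a+1)\cdots(a+r-1)$,
with $a_{(0)}=1$.

\begin{lemma}\label{lem:shift}
Let $S\subseteq[m]$ and $r\ge|S|$. Given $S_r=S$, the vector $C_r-\one_S$ has
the law of the label counts in $r-|S|$ draws from the $S$-urn.
\end{lemma}

\begin{proof}
Let $U\subseteq[m]$. In $h$ draws from the $U$-urn, each sequence of labels
with counts $c$ has probability
$\theta_{(c_0)}\prod_{i\in U}c_i!\,/(\theta+|U|)_{(h)}$. There are
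$h!/(c_0!\prod_{i\in U}c_i!)$ such sequences, so the count vector $c$ has
probability
\begin{equation}\label{counts}
\frac{h!}{(\theta+|U|)_{(h)}}\cdot\frac{\theta_{(c_0)}}{c_0!}.
\end{equation}
Apply this with $(U,h)=([m],r)$ and with $(U,h)=(S,r-|S|)$. Subtracting
$\one_S$ leaves $c_0$ unchanged, so both laws in the statement are proportional
to $\theta_{(c_0)}/c_0!$ on their supports. Both supports consist of all
nonnegative integer vectors with sum $r-|S|$ that vanish outside $\{0\}\cup S$.
Hence the laws are equal.
\end{proof}

The next standard formula serves only to put the weights in closed form.

\begin{lemma}\label{lem:death}
For $0\le n\le m$, with empty products equal to one,
\[
p_{m,n}(t)=\Big(\prod_{j=n+1}^m\lambda_j\Big)\sum_{j=n}^m
\frac{e^{-\lambda_jt}}{\prod_{n\le h\le m,\ h\ne j}(\lambda_h-\lambda_j)} .
\]
\end{lemma}

\begin{proof}
The holding times are independent exponentials, so $p_{m,n}$ has Laplace
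transform $(u+\lambda_n)^{-1}\prod_{j=n+1}^m\lambda_j/(u+\lambda_j)$. The
$\lambda_j$ are distinct, and partial fractions give the claim.
\end{proof}

\section*{Proof of Propositions}

\subsection*{Proof of Proposition \ref{prop:urn}}

(i) Draws with label counts $c$ have values whose counting measure is
$\mu(c)=\sum_{h\le c_0}\delta_{V_h}+\sum_{i\ge1}c_i\delta_{y_i}$. On the event
$S_r=S$ we thus have
\[
\alpha+\sum_{l\le r}\delta_{Z_l}=\alpha+\mu(C_r)=\alpha_S+\mu(C_r-\one_S).
\]
The sequence $(V_h)$ is independent of the labels. So, by
Lemma~\ref{lem:shift}, given $S_r=S$ the measure $\mu(C_r-\one_S)$ is
distributed as the counting measure of $r-|S|$ values from the $S$-urn. These
values form a P\'olya sequence with parameter $\alpha_S$, and \eqref{average}
with $\beta=\alpha_S$ gives (i).

\medskip
(ii) Given the first $r$ labels, each $i\in[m]\setminus S_r$ is drawn next with
probability $1/(\theta+m+r)$, and if none of them is drawn then $S_{r+1}=S_r$.
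So $(S_r)$ is a Markov chain, and is therefore also Markov when read backwards.

Condition on $S_r=S$, and let $i\in S$ and $n=|S|$. Then
$S_{r-1}=S\setminus\{i\}$ exactly when label $i$ occurs once in the first $r$
draws and its position is the last. By Lemma~\ref{lem:shift}, the probability
that it occurs once is the probability that $r-n$ draws from the $S$-urn all
miss $i$. Given the counts, all orders of the labels are equally likely. Hence
\begin{equation}\label{backward}
\PP\big(S_{r-1}=S\setminus\{i\}\mid S_r=S\big)
=\frac1r\prod_{l=0}^{r-n-1}\frac{\theta+n+l-1}{\theta+n+l}
=\frac{\theta+n-1}{r(\theta+r-1)}
=\frac{\theta+n-1}{2\lambda_r}.
\end{equation}
With the remaining probability, $S_{r-1}=S$.

By independence, the pair $(D_t,R_t)_{t>0}$ is a Markov chain which leaves
$(r,S)$ at rate $\lambda_r$ by taking one such backward step. By
\eqref{backward} it deletes each $i\in S$ at rate $(\theta+|S|-1)/2$,
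\emph{whatever the value of $r$}. This is the classical condition for a
function of a Markov chain to be Markov \citep{BR58}. In detail, let $G$ be the
rate matrix on subsets of $[m]$ described in (ii). The rate matrix of the pair
sends a function $f$ of $S$ alone to $Gf$, again a function of $S$ alone. Only
finitely many states can be reached from $(r,S)$, so we may exponentiate to get
\[
\E\big[f(R_{s+t})\mid(D_u,R_u)_{0<u\le s}\big]=(e^{tG}f)(R_s),\qquad s,t>0 .
\]
Finally, the same telescoping product gives
$\PP(i\notin S_r)=(\theta+m-1)/(\theta+m+r-1)\to0$ as $r\to\infty$. Since
$D_s\uparrow\infty$ as $s\downarrow0$, almost surely $R_s=[m]$ for all small
$s$. Letting $s\downarrow0$ gives $\E f(R_t)=(e^{tG}f)([m])$, which completes
(ii).

\medskip
For \eqref{propagation}, integrate $x$ out of \eqref{transition}, condition on
$(D_t,R_t)$ and apply (i):
\[
\int\Pi_{\alpha_{[m]}}(\dd x)\,Q_t(x,\cdot)
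=\E\big[\Pi_{\alpha+\sum_{l\le D_t}\delta_{Z_l}}\big]
=\sum_{S\subseteq[m]}\PP(R_t=S)\,\Pi_{\alpha_S}.
\]
By (ii), $|R_t|$ starts at $m$ and jumps from $n$ to $n-1$ at rate $\lambda_n$,
so $\PP(|R_t|=n)=p_{m,n}(t)$. By symmetry, all subsets of size $n$ are equally
likely. \qed

\subsection*{Proof of Proposition \ref{prop:main}}

Suppose that \eqref{filter} holds at time $T$, and work conditionally on
$\YY_{0:T}$. For $\mm\in\MM$, apply \eqref{propagation} to a list in which
$y_j^*$ appears $m_j$ times. Exactly $\prod_j\binom{m_j}{n_j}$ subsets of the
list have multiplicities $\nn$, so $Q_t$ sends $\Pi_{\alpha_\mm}$ to
$\sum_{\nn\le\mm}p_{\mm,\nn}(t)\Pi_{\alpha_\nn}$. Under \eqref{model}, the law
of $X_{T+t}$ given $X_T$ and $\YY_{0:T}$ is $Q_t(X_T,\cdot)$. Therefore
\[
\Law(X_{T+t}\mid\YY_{0:T})=\sum_{\nn\in L(\MM)}p_t(\MM,\nn)\,\Pi_{\alpha_\nn}.
\]

We may thus generate $X_{T+t}$ by drawing an index $\NN\sim p_t(\MM,\cdot)$ and
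then $X_{T+t}\sim\Pi_{\alpha_\NN}$. Given $\NN=\nn$, the new observations
follow \eqref{DP} with $\beta=\alpha_\nn$. Define
\[
p_t^{(k)}(\MM,\nn)=\PP\big(\NN=\nn\mid\YY_{0:T},Y_{T+t}^{1:k}\big).
\]
Averaging \eqref{polya} with these weights gives \eqref{predictive}, and
averaging \eqref{conj} gives \eqref{nextfilter}. The $\nn$th urn in
\eqref{predictive} has density $g_{\nn,k}$ with respect to the measure
$A\mapsto|A\cap F_k|+P_0(A\setminus F_k)$, which does not depend on $\nn$. So
\eqref{update} is Bayes' rule for $\NN$.

It remains to justify \eqref{filter}. At the first collection time it holds
with a single component, by \eqref{conj}. If it holds at one collection time,
then \eqref{nextfilter} shows that it holds at the next, once the newly seen
values are appended to $y_1^*,\dots,y_K^*$. Induction completes the proof. \qed

\end{document}
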